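# The Limit of Nonparametric Instrument Model Averaging under Weak Factor Loadings and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric instrument model averaging regresses an exposure on each of $d$ instruments separately and combines the fitted curves with scalar weights. We ask which nonlinear effects survive this combination when every instrument is weak. Our instruments measure, in Gaussian noise, a fixed number of sub-Gaussian factors that drive the exposure. Their loadings are randomly spread over a ball of radius $d^{-1/(2\kappa)}$, where $\kappa>1$. For every square integrable reduced form, and every $\kappa$ outside a discrete set of rationals, the optimally weighted instrument converges to a polynomial projection of the reduced form. Under a nondegeneracy condition we identify this projection, and hence the efficiency, exactly. Degree $j$ is captured once $\kappa>2j-1$, whereas an additive first stage needs only $\kappa>j$. With several factors, part of degree $j$ enters earlier, at $\kappa=2j-3/2$. This early gain disappears when a vanishing fraction of the weakest instruments is screened out. Under moment and growth conditions, we also prove a central limit theorem for the estimator with fitted curves and weights.

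Keywords: Factor model, Instrumental variable, Marginal regression, Model averaging, Phase transition, Semiparametric efficiency.

## 1 Introduction

In a homoskedastic instrumental variable (IV) model, the best instrument is the conditional mean of the exposure $X$ given all the IVs (Chamberlain, 1987). This function is difficult to estimate when the IVs $Z_1,\dots,Z_d$ are numerous. The nonparametric instrument model averaging (NIMA) method of Chen, Jiang and Li (2023) replaces it by the best linear combination of the marginal regressions $E(X|Z_k)$, with the aim of pooling many weak and nonlinear effects. Their variance formula does not reveal how much of those effects is retained. We compute the limit of that formula in a factor model whose IVs become more numerous and individually weaker.

The difficulty is that NIMA has one weight per curve. The weight that amplifies the curvature of a marginal regression also amplifies its linear part, together with the noise in that part. For a weak IV the linear part is typically much the larger. We show that this coupling roughly halves the polynomial degree that can be recovered. If each IV has a signal-to-noise ratio of order $\delta$, an additive first stage needs about $\delta^{-j}$ IVs to recover degree $j$. For a nondegenerate reduced form, NIMA needs about $\delta^{-(2j-1)}$. The few IVs that are almost uncorrelated with the exposure partly escape the coupling, and they create further thresholds at $\delta^{-(2j-3/2)}$. These exponents require Gaussian noise, but they are the same for all sub-Gaussian factor distributions.

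Efficiency theory for IV regression usually assumes that the first stage can approximate the optimal instrument (Donald and Newey, 2001; Belloni et al., 2012; Chen, Chen and Lewis, 2020). Lee and Shin (2021) verify such an assumption for subset averaging in a linear, equicorrelated example. Bai and Ng (2010) use estimated factors as instruments, and Kapetanios and Marcellino (2010) allow the factor structure to be weak. Both work with linear first stages. The averaging of marginal regressions goes back to Li, Linton and Lu (2015), and Chen, Li, Linton and Lu (2018) combine it with screening and with principal components. These two papers estimate the best weighted average, whereas we determine what that average is. Satopää (2017) studies the inefficiency of means of conditional expectations in forecasting. We know of no earlier calculation of the efficiency of marginal averaging for a nonlinear reduced form under weak loadings.

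The closest result in form is the polynomial staircase of Ghorbani et al. (2021) for random features in high dimension. Their features are chosen independently of the target. Ours are determined by the target, and this produces both the halving and the additional steps. Our proofs use a low signal-to-noise expansion of a posterior mean, of the kind in Guo et al. (2011). They also use Maurey's sampling argument, as in Barron (1993) and Bach (2017).

## 2 Methods

We consider the model
$$Y=X\beta+\epsilon,\qquad X=g(F)+e,\qquad Z_k=\lambda_k^\top F+\eta_k,\quad k=1,\dots,d,\tag{1}$$
where $F\in\mathbb R^q$ is unobserved and $e$ may be correlated with $\epsilon$. The dimension $q$, the function $g$ and the law of $(F,e,\epsilon)$ do not depend on $d$. We assume the following conditions throughout.

(C1) $EF=0$ and $E\exp(a|F|^2)<\infty$ for some $a>0$. The $\eta_k$ are independent $N(0,1)$ variables, independent of $F$.

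(C2) $Eg(F)=0$, $0<Eg(F)^2<\infty$ and $Ee^2<\infty$. Given $F$ and all the $\eta_k$, both $e$ and $\epsilon$ have mean zero, and $\epsilon$ has constant variance $\sigma^2$.

(C3) $\lambda_k=\sqrt\delta\,\xi_k$, where $\delta=d^{-1/\kappa}$ for a fixed $\kappa>1$. The $\xi_k$ are independent draws from a law $\nu$ on the unit ball, with density bounded away from zero and infinity there. They are independent of $(F,e,\epsilon,\eta_1,\dots,\eta_d)$.

Under (C3), each IV explains a fraction $O(\delta)$ of the variance of $X$, and there are $\delta^{-\kappa}$ IVs. They are individually weak but jointly strong. The loadings are drawn once and shared by all subjects. Expectations, and the $L^2$ norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, are conditional on the loadings. We write $E_\xi$ for the average over loadings.

Let $m_k=E(X|Z_k)$, $\mathbf U=(Em_km_l)_{k,l}$ and $\mathbf v=(Em_kX)_k$. The NIMA weights are $\boldsymbol\omega^*=\mathbf U^{-1}\mathbf v$. The resulting instrument and its strength are
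$$\mu_d=\sum_{k=1}^d\omega_k^*m_k,\qquad I_d=\|\mu_d\|^2=\mathbf v^\top\mathbf U^{-1}\mathbf v.$$
Thus $\mu_d$ is the projection of $g=g(F)$ on the span of the $m_k$. The variance in Theorem 3 of Chen, Jiang and Li (2023) is $\sigma^2/I_d$.

Let $\mathcal P_j\subset L^2(F)$ denote the polynomials in $F$ of degree at most $j$, and let $\Pi_{\mathcal W}$ denote orthogonal projection on a space $\mathcal W$. We first record two benchmarks. Let $\mu_d^{\rm add}$ be the projection of $X$ on all additive functions $\sum_kf_k(Z_k)$.

**Proposition 1** *Under (C1) to (C3), as $d\to\infty$:*

*(i) $E_\xi\|E(X|Z_1,\dots,Z_d)-g\|^2\to0$.*

*(ii) If $\kappa$ is not an integer, then $E_\xi\|\mu_d^{\rm add}-\Pi_{\mathcal P_{\lfloor\kappa\rfloor}}g\|^2\to0$.*

By (i), Chamberlain's bound tends to $\sigma^2/\|g\|^2$. The limiting efficiency of NIMA is therefore the limit of $I_d/\|g\|^2$. All proofs are in the supplementary material below.

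### 2.1 Limit of the Averaged Instrument: Nondegenerate Reduced Form

Define the joint cumulants
$$\gamma_j(\lambda)=\frac{\partial^j}{\partial t^j}\,\frac{E\{g\exp(t\lambda^\top F)\}}{E\exp(t\lambda^\top F)}\bigg|_{t=0}.$$
Each $\gamma_j$ is a homogeneous polynomial of degree $j$ in $\lambda$. In particular, $\gamma_1(\lambda)=E(g\lambda^\top F)$ and $\gamma_2(\lambda)=E\{g(\lambda^\top F)^2\}$. The set
$$H=\{\lambda:\gamma_1(\lambda)=0\}$$
consists of the factor directions that are uncorrelated with the exposure.

Call $\kappa$ *regular* if it is not of the form $2j-3/2$ or $2j-1$ for an integer $j$. For regular $\kappa$, let $N\ge1$ be the integer with
$$2N-3/2<\kappa<2N+1/2.$$
We need one more condition.

(C4) None of $\gamma_1,\dots,\gamma_N$ is the zero polynomial. If $q\ge2$, then $\gamma_2$ is a nondegenerate quadratic form on $H$, and no $\gamma_j$ with $2\le j\le N$ vanishes identically on $H$.

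If $F$ has a density, (C4) holds for an open dense set of centred $g\in L^2(F)$. Indeed, the monomials are then linearly independent, and cumulants are related to moments by a triangular system. So for each $M$, the continuous linear map $g\mapsto(\gamma_1,\dots,\gamma_M)$ is onto. The tuples satisfying (C4) form an open dense set, and so does their preimage.

Define
$$\mathcal W_\kappa=\begin{cases}\mathcal P_{N-1}+\operatorname{span}\{(\lambda^\top F)^N:\lambda\in H\},&2N-3/2<\kappa<2N-1,\\ \mathcal P_N,&2N-1<\kappa<2N+1/2.\end{cases}$$

In practice the curves are fitted in a spline space. Call a nonrandom, finite-dimensional space $\mathcal S$ of functions on $\mathbb R$ *admissible* if it contains the polynomials of degree at most $\max(N,2)$ and its members are square integrable under the laws of the IVs. The space may vary with $d$. Cubic splines with any finite set of knots are admissible for $\kappa<13/2$.

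**Theorem 1** *Suppose that (C1) to (C4) hold and $\kappa$ is regular. Then, as $d\to\infty$,*
$$E_\xi\|\mu_d-\Pi_{\mathcal W_\kappa}g\|^2\to0,\qquad I_d\xrightarrow{P}\mathcal I(\kappa):=\|\Pi_{\mathcal W_\kappa}g\|^2>0.$$
*The same limits hold if each $m_k$ is replaced by the projection of $X$ on $\{f(Z_k):f\in\mathcal S\}$ for an admissible $\mathcal S$.*

With one factor, $H=\{0\}$ and the steps occur at $\kappa=3,5,7,\dots$. With several factors there are additional steps at $5/2,9/2,13/2,\dots$. The additive benchmark has its steps at $2,3,4,\dots$. In particular, for $\kappa<5/2$ the limiting NIMA instrument is linear in the factors, however flexible the marginal fits are.

The additional steps are produced by the weakest IVs.

**Corollary 1** *In Theorem 1, let $q\ge2$, $2N-3/2<\kappa<2N-1$ and $0<b<2N-1-\kappa$. Discard every IV with $\|m_k\|^2<\delta^{1+b}$ and recompute the optimal weights. The expected fraction discarded is $O(\delta^{b/2})$, and the new strength is at most $\|\Pi_{\mathcal P_{N-1}}g\|^2+o(1)$.*

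Screening on marginal relevance can thus cost a fixed share of the efficiency, even when it retains almost every IV.

### 2.2 Limit of the Averaged Instrument: Arbitrary Reduced Form

The locations of the steps can change when (C4) fails, as Case 1 in Section 3 shows. The limit is nevertheless always a staircase.

**Theorem 2** *Suppose that (C1) to (C3) hold and $m_k=E(X|Z_k)$. There is a set $D$ of rational numbers, finite in every bounded interval, with the following property. To each component interval of $(1,\infty)\setminus D$ there corresponds a finite-dimensional space $\mathcal W$ of polynomials in $F$ such that, for every $\kappa$ in that interval,*
$$E_\xi\|\mu_d-\Pi_{\mathcal W}g\|^2\to0.$$
*The set $D$ and the spaces $\mathcal W$ depend on $g$ and the law of $F$, but not on $\nu$.*

Neither theorem describes the limit at a threshold. Both use the Gaussian law of the $\eta_k$, and we make no claim for other noise distributions.

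### 2.3 Inference with Estimated Curves and Weights

Suppose that we observe $n$ independent subjects, given the loadings. Let $\hat m_k$ be the least squares fit of $X$ on $Z_k$ in an admissible space $\mathcal S_n$ of dimension $J_n$. Let $\hat{\mathbf X}$ be the vector of fitted values from regressing $X$ on $\hat m_1,\dots,\hat m_d$. The NIMA estimator is
$$\hat\beta=(\hat{\mathbf X}^\top\hat{\mathbf X})^{-1}\hat{\mathbf X}^\top\mathbf Y.$$
All three regressions use the same sample.

(C5) $EX^4<\infty$. There are constants $\zeta_n$ such that $Ef(Z)^4\le\zeta_n\{Ef(Z)^2\}^2$ whenever $f\in\mathcal S_n$, $Z=\lambda^\top F+\eta_1$ and $|\lambda|\le\sqrt\delta$. Moreover, $d\to\infty$ and $\zeta_nJ_n^2d^4/n\to0$.

For splines of fixed degree and knots, $\zeta_n$ and $J_n$ are bounded, and the growth condition is $d^4/n\to0$. We have not tried to optimise it.

**Theorem 3** *Suppose that (C1) to (C5) hold and $\kappa$ is regular. Then, as $n\to\infty$, $n^{-1}\hat{\mathbf X}^\top\hat{\mathbf X}\xrightarrow{P}\mathcal I(\kappa)$ and*
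$$\sqrt n(\hat\beta-\beta)\xrightarrow{D}N\big(0,\sigma^2/\mathcal I(\kappa)\big).$$

## 3 Examples

The following cases are exact calculations with $F\sim N(0,\mathbf I_q)$. We write $He_j$ for the monic Hermite polynomials and $s_k=1+|\lambda_k|^2$.

**Case 1. Pure interaction ($q=3$):** $g=F_2F_3$.

Here $\gamma_1=0$, so (C4) fails. We have $m_k=\lambda_{k2}\lambda_{k3}(Z_k^2-s_k)/s_k^2$, so almost surely the weights can produce any combination of the $Z_k^2-s_k$. As in the proof of Proposition 1, choose a bounded $w$ with $\int w(\xi)(\xi^\top F)^2\nu(d\xi)=g$. Then $(d\delta)^{-1}\sum_kw(\xi_k)(Z_k^2-s_k)$ approximates $g$ with mean squared error $O(1/(d\delta^2))$. Hence $I_d\xrightarrow{P}1$ for $\kappa>2$.

**Case 2. Interaction with a linear effect ($q=3$):** $g=F_2F_3+\theta F_1$, $\theta\ne0$.

Every IV is now more relevant than in Case 1, since $\|m_k\|^2$ increases by $\theta^2\lambda_{k1}^2/s_k$. Condition (C4) holds for $N\le2$. For $2<\kappa<5/2$, Theorem 1 gives $I_d\xrightarrow{P}\theta^2$. With $\theta=0.1$, strengthening every IV in this way multiplies the limiting variance by 100. For $5/2<\kappa<3$ the limiting strength is $1+\theta^2$, but the screening in Corollary 1 reduces it to at most $\theta^2$.

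**Case 3. Seven effects of equal size ($q=2$):**
$$g=F_1+\sum_{j=2}^4\frac{He_j(F_1)+He_j(F_2)}{\sqrt{j!}}.$$
For $\lambda=(x,y)$, we have $\gamma_1=x$ and $\gamma_j=\sqrt{j!}\,(x^j+y^j)$ for $j=2,3,4$. So (C4) holds for $N\le4$. Table 1 compares the two first stages.

Table 1: *Limiting instrument strength in Case 3. The optimal instrument has strength 7.*

| $\kappa$ | (1, 2) | (2, 2.5) | (2.5, 3) | (3, 4) | (4, 4.5) | (4.5, 5) | (5, 6.5) | (6.5, 7) | (7, 8.5) |
|---|---|---|---|---|---|---|---|---|---|
| NIMA | 1 | 1 | 2 | 3 | 3 | 4 | 5 | 6 | 7 |
| Additive | 1 | 3 | 3 | 5 | 7 | 7 | 7 | 7 | 7 |

## SUPPLEMENTARY MATERIAL

Throughout, $|\lambda|$ is small and $d$ is large. The positive constants $c,C$ may change from line to line, and do not depend on $\lambda$, $d$, $n$ or $\mathcal S$. Write $S=\lambda^\top F$ and $Z=S+\eta_1$, and let $\varphi$ be the standard normal density.

### S.1 Expansion of a Marginal Regression

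**Lemma 1** *For each $M\ge0$ there is a constant $C$ such that, for all $h\in L^2(F)$,*
$$\Big\|E(h|Z)-\sum_{r=0}^M\tau_r^h(Z,\lambda)\Big\|\le C|\lambda|^{M+1}\|h\|.$$
*Here $\tau_r^h(z,\lambda)$ is a polynomial that is homogeneous of degree $r$ in $\lambda$. In $z$ it has degree at most $r$ and the parity of $r$. It vanishes if $h\perp\mathcal P_r$. The coefficient of $z^r$ in $\tau_r^g$ is $\gamma_r(\lambda)/r!$.*

*Proof.* Let $L_h(z)=E\{h\exp(zS-S^2/2)\}$. The density of $Z$ is $L_1\varphi$, and $E(h|Z=z)=L_h(z)/L_1(z)$. Since $ES=0$, Jensen's inequality gives $L_1\ge\exp(-ES^2/2)\ge1/2$.

The Hermite expansion of $L_h$ is $\sum_rL_{h,r}$, where $L_{h,r}=E(hS^r)He_r/r!$. By (C1), $|E(hS^r)|\le\|h\|(C|\lambda|)^r\sqrt{r!}$. Gaussian hypercontractivity gives $\|He_r\|_{L^4(\varphi)}\le3^{r/2}\sqrt{r!}$. Hence $\|L_{h,r}\|_{L^4(\varphi)}\le\|h\|(C|\lambda|)^r$.

Define $\tau_r^h$ by formal division:
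$$\tau_r^h=L_{h,r}-\sum_{i<r}\tau_i^hL_{1,r-i}.$$
The statements on degree, parity and vanishing follow by induction, as does the bound $C\|h\|$ on the coefficients for $r\le M$. The coefficients of $z^r$ satisfy the same recursion as the Taylor coefficients of $E(he^{tS})/Ee^{tS}$. This proves the last assertion.

With $T=\sum_{r\le M}\tau_r^h$, we have
$$L_h-TL_1=\sum_{r>M}L_{h,r}-\sum_{i\le M}\tau_i^h\sum_{r>M-i}L_{1,r}.$$
By Hölder's inequality, its $L^2(\varphi)$ norm is at most $C|\lambda|^{M+1}\|h\|$. Finally, $\|E(h|Z)-T\|^2=\int(L_h-TL_1)^2L_1^{-1}\varphi$, and $L_1^{-1}\le2$. ∎

Taking $M=0$ gives $\|E(h|Z)\|\le C|\lambda|\|h\|$ for centred $h$. By duality, $\|E\{f(Z)|F\}\|\le C|\lambda|\|f(Z)\|$ for centred $f(Z)$. The IVs are independent given $F$. Therefore, for centred $f_k=f_k(Z_k)$,
$$\Big\|\sum_kf_k\Big\|^2\ge\sum_kE\operatorname{Var}(f_k|F)\ge\frac12\sum_k\|f_k\|^2.\tag{2}$$

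Let $m_\lambda$ be $E(g|Z)$, or its projection on an admissible space. In either case it is centred. Put
$$u(\lambda)=\|m_\lambda\|^2,\qquad\phi_h(\lambda)=\langle h,m_\lambda\rangle.$$

**Lemma 2** *We have*
$$c\{\gamma_1(\lambda)^2+\gamma_2(\lambda)^2\}\le u(\lambda)\le C\{\gamma_1(\lambda)^2+|\lambda|^4\}.\tag{3}$$
*There are polynomials $G_j(F,\lambda)$, homogeneous of degree $2j$ in $\lambda$, such that*
$$G_j(F,\lambda)-\gamma_j(\lambda)(\lambda^\top F)^j/j!\in\mathcal P_{j-1}\tag{4}$$
*and, for all $h\in L^2(F)$,*
$$\Big|\phi_h(\lambda)-\sum_{j=1}^N\langle h,G_j(F,\lambda)\rangle\Big|\le C|\lambda|^{2N+2}\|h\|.\tag{5}$$

*Proof.* For $i=1,2$ we have $E(m_\lambda Z^i)=E(gZ^i)=\gamma_i(\lambda)$. The Cauchy–Schwarz inequality gives the lower bound in (3). The upper bound follows from Lemma 1 with $M=1$, because $\tau_0^g=0$ and $\tau_1^g=\gamma_1(\lambda)z$.

Next, $E(Z^i|F)$ is a monic polynomial in $S$ with the degree and parity of $i$. So $E\{\tau_r^g(Z,\lambda)|F\}$ is a sum of terms $\tau_{r,i}(\lambda)S^i$ with $i\le r$ and $r+i$ even. Such a term is homogeneous of degree $r+i$ in $\lambda$, and $\tau_{r,r}=\gamma_r/r!$. Let $G_j$ be the sum of the terms with $r+i=2j$. These terms have $i\le j$, with equality only when $r=j$, which proves (4). Lemma 1 with $M=2N+1$ now gives (5) when $m_\lambda=E(g|Z)$.

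If $\Pi$ is the projection on an admissible space, replacing $E(g|Z)$ by $\Pi E(g|Z)$ subtracts
$$\langle(I-\Pi)E(h|Z),(I-\Pi)E(g|Z)\rangle$$
from $\phi_h$. By Lemma 1 with $M=N$, this is at most $C|\lambda|^{2N+2}\|h\|$ in absolute value. ∎

### S.2 A Criterion for Convergence

Let $\psi_\lambda=m_\lambda/\sqrt{u(\lambda)}$, with $0/0=0$. Write $\psi_k$ for the corresponding function of $Z_k$. For $h\in L^2(F)$, define
$$Q_\delta(h)=\int\frac{\phi_h(\sqrt\delta\xi)^2}{u(\sqrt\delta\xi)}\,\nu(d\xi)=\int\langle h,\psi_{\sqrt\delta\xi}\rangle^2\,\nu(d\xi).$$
For a closed subspace $\mathcal W\subset L^2(F)$, put $h^*=g-\Pi_{\mathcal W}g$. Every square integrable variable $\mu$ satisfies
$$\|\mu-\Pi_{\mathcal W}g\|^2=\|g-\mu\|^2-\|h^*\|^2+2\langle h^*,\mu\rangle.\tag{6}$$

**Lemma 3** *Suppose that the following two conditions hold.*

*(a) If, along a subsequence, centred $h_d$ converge weakly to $h$ and $dQ_\delta(h_d)$ is bounded, then $h\perp\mathcal W$.*

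*(b) There are $h_d^*\to h^*$ in $L^2(F)$ with $dQ_\delta(h_d^*)\to0$.*

*Then $E_\xi\|\mu_d-\Pi_{\mathcal W}g\|^2\to0$.*

*Proof.* Define $B:L^2(\nu)\to L^2(F)$ by $Bw=\int w(\xi)E(\psi_{\sqrt\delta\xi}|F)\,\nu(d\xi)$. Then $\|B^*h\|_{L^2(\nu)}^2=Q_\delta(h)$. Put $h_d=(I+dBB^*)^{-1}g$ and $w=dB^*h_d$. Then $h_d=g-Bw$ is centred.

Consider the weighted average $d^{-1}\sum_kw(\xi_k)\psi_k$. Given $F$ alone, its summands are independent and identically distributed with mean $Bw$. Their unconditional second moment is at most $\|w\|^2_{L^2(\nu)}=d^2Q_\delta(h_d)$. Since $\mu_d$ is the best weighted average,
$$E_\xi\|g-\mu_d\|^2\le R_d:=\|h_d\|^2+dQ_\delta(h_d)=\langle g,h_d\rangle\le\|g\|^2.$$
Choose a subsequence on which $R_d\to R=\limsup R_d$ and $h_d$ converges weakly to some $h$. Then $\|h\|^2\le R$, and $h\perp\mathcal W$ by (a). Hence $R=\langle g,h\rangle=\langle h^*,h\rangle\le\|h^*\|\sqrt R$, so $R\le\|h^*\|^2$.

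Write $\mu_d=\sum_kb_k\psi_k$, with $b_k=0$ if $\psi_k=0$. By (2), $\sum_kb_k^2\le2\|g\|^2$. Thus, for any $f\in L^2(F)$,
$$\langle f,\mu_d\rangle^2\le2\|g\|^2\sum_k\phi_f(\lambda_k)^2/u(\lambda_k).\tag{7}$$
Taking $f=h_d^*$ and using (b), we get $E_\xi|\langle h^*,\mu_d\rangle|\to0$. The conclusion follows from (6). ∎

### S.3 Proof of Proposition 1

(i) Let $\tilde F=(E_\xi\xi_1\xi_1^\top)^{-1}(d\sqrt\delta)^{-1}\sum_k\xi_kZ_k$. Then $E_\xi E|\tilde F-F|^2=O(1/(d\delta))\to0$. For any Lipschitz $g_0$,
$$\|g-E(g|Z_1,\dots,Z_d)\|\le\|g-g_0(F)\|+\|g_0(F)-g_0(\tilde F)\|.$$
Lipschitz functions are dense in $L^2(F)$, so (i) follows.

(ii) The additive space is closed by (2). Let $M=\lfloor\kappa\rfloor$ and $\mathcal W=\mathcal P_M$. Powers of linear forms span the homogeneous polynomials of each degree. So a linear functional on those of degree $j$ that annihilates $(\xi^\top\cdot)^j$ for $\nu$-almost every $\xi$ is zero. Consequently there are a constant $w_0$ and bounded functions $w_j$ with
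$$\Pi_{\mathcal W}g=w_0+\sum_{j=1}^M\int w_j(\xi)(\xi^\top F)^j\,\nu(d\xi).$$
Since $E\{He_j(Z)|F\}=S^j$, the additive function
$$w_0+\frac1d\sum_k\sum_{j=1}^Mw_j(\xi_k)\delta^{-j/2}He_j(Z_k)$$
approximates $\Pi_{\mathcal W}g$ with mean squared error $O(1/(d\delta^M))\to0$, averaged over loadings. Hence $\limsup E_\xi\|g-\mu_d^{\rm add}\|^2\le\|h^*\|^2$. By (2) and Lemma 1,
$$\langle h^*,\mu_d^{\rm add}\rangle^2\le2\|g\|^2\sum_k\|E(h^*|Z_k)\|^2\le Cd\delta^{M+1}\to0.$$
Now apply (6). ∎

### S.4 Proofs of Theorem 1 and Corollary 1

Rotate the coordinates so that $\xi=(x,y)\in\mathbb R\times\mathbb R^{q-1}$ and $\gamma_1(\xi)$ is a nonzero multiple of $x$. When $q=1$, all terms involving $y$ are absent. We verify the conditions of Lemma 3 for $\mathcal W_\kappa$.

*Condition (a).* Let $h_d$ and $h$ be as in (a), so that $Q_\delta(h_d)\le C\delta^\kappa$. Put
$$p_{d,j}(\xi)=\langle h_d,G_j(F,\xi)\rangle,\qquad P_d=\sum_{j=1}^N\delta^jp_{d,j}.$$
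By (5), $\phi_{h_d}(\sqrt\delta\xi)=P_d(\xi)+O(\delta^{N+1})$ uniformly on the unit ball. By (3), $u(\sqrt\delta\xi)\le C\delta$ there. Hence
$$\int_{|\xi|\le1}P_d(\xi)^2\,d\xi\le C(\delta^{\kappa+1}+\delta^{2N+2}).$$
All norms on polynomials of degree at most $2N$ are equivalent, and $\delta^jp_{d,j}$ is the homogeneous part of $P_d$ of degree $2j$. Therefore $p_{d,j}\to0$ whenever $j\le N$ and $2j-1<\kappa$. For such $j$, $\langle h,G_j(F,\xi)\rangle=0$ for all $\xi$.

If also $h\perp\mathcal P_{j-1}$, then (4) gives
$$\gamma_j(\xi)\,E\{h(\xi^\top F)^j\}=0.\tag{8}$$
Both factors are polynomials in $\xi$, and the first is nonzero. The second must vanish identically, so $h\perp\mathcal P_j$. Since $h$ is centred, induction gives $h\perp\mathcal P_{N-1}$. It also gives $h\perp\mathcal P_N$ if $\kappa>2N-1$.

It remains to treat $q\ge2$ and $\kappa<2N-1$, in which case $N\ge2$. On the slab $|x|\le\sqrt\delta$, $|y|\le1/2$, inequality (3) gives the smaller bound $u(\sqrt\delta\xi)\le C\delta^2$. The integral of $\phi_{h_d}(\sqrt\delta\xi)^2$ over the slab is therefore at most $C\delta^{\kappa+2}$. So for some $x_d$ with $|x_d|\le\sqrt\delta$,
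$$\int_{|y|\le1/2}P_d(x_d,y)^2\,dy\le C(\delta^{\kappa+3/2}+\delta^{2N+2}).$$
The part of degree $2N$ of the polynomial $y\mapsto P_d(x_d,y)$ is $\delta^Np_{d,N}(0,y)$. Since $\kappa+3/2>2N$, it follows that $p_{d,N}(0,\cdot)\to0$. Thus (8) holds for $j=N$ and all $\xi\in H$. By (C4), $h\perp(\xi^\top F)^N$ for all $\xi\in H$. This proves (a).

*Condition (b).* Take $h_d^*=h^*$. Since $h^*\perp\mathcal P_{N-1}$, (4) and (5) give
$$\phi_{h^*}(\sqrt\delta\xi)=\delta^Np(\xi)+O(\delta^{N+1}|\xi|^{2N+2}),\qquad p(\xi)=\gamma_N(\xi)E\{h^*(\xi^\top F)^N\}/N!.$$
If $\kappa>2N-1$, then $p=0$, and we set $N'=N+1$. Otherwise $p$ vanishes on $H$, so $|p(\xi)|\le C|x|$, and we set $N'=N$. In both cases $2N'-1>\kappa$ and
$$|\phi_{h^*}(\sqrt\delta\xi)|\le C\delta^{N'}|x|+C\delta^{N+1}|y|^2.$$
Let $A(y)=\gamma_2(0,y)$. Since $|\gamma_2(\xi)-A(y)|\le C|x|$, (3) implies
$$u(\sqrt\delta\xi)\ge c\delta\{x^2+\delta A(y)^2\}.\tag{9}$$
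Also $\phi_{h^*}^2/u\le\|h^*\|^2$. Combining these bounds,
$$\frac{\phi_{h^*}(\sqrt\delta\xi)^2}{u(\sqrt\delta\xi)}\le C\delta^{2N'-1}+C\min\Big\{1,\frac{\delta^{2N+1}|y|^4}{x^2+\delta A(y)^2}\Big\}.$$
Fix $0<\alpha<1/2$. Use $\min(1,t)\le t^{1-\alpha}$ and integrate over $x\in\mathbb R$. The integral of the minimum over the ball is then at most
$$C\delta^{2N+1/2-2N\alpha}\int_{|y|\le1}|y|^{4-4\alpha}|A(y)|^{-(1-2\alpha)}\,dy.$$
In polar coordinates the last integrand has radial factor $|y|^2$. Because $A$ is nondegenerate, its tangential gradient is nonzero at each of its zeros on the unit sphere. So the angular factor is integrable, and the integral is finite.

Choose $\alpha$ with $2N+1/2-2N\alpha>\kappa$. Then $Q_\delta(h^*)=o(\delta^\kappa)$, which proves (b).

Lemma 3 now gives both limits. Finally, $\mathcal I(\kappa)>0$ because $\mathcal W_\kappa\supset\mathcal P_1$ and $\gamma_1\ne0$. ∎

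*Proof of Corollary 1.* By (9), a discarded IV has $|x_k|\le C\delta^{b/2}$, where $x_k$ is the first coordinate of $\xi_k$. This event has probability $O(\delta^{b/2})$.

Let $\mu_d'$ be the new instrument and $f=g-\Pi_{\mathcal P_{N-1}}g$. By (4) and (5), $|\phi_f(\lambda_k)|\le C\delta^N$. Applying (7) to the retained IVs gives $\langle f,\mu_d'\rangle^2\le Cd\delta^{2N-1-b}\to0$. Hence
$$\|\mu_d'\|^2=\langle g,\mu_d'\rangle\le\|\Pi_{\mathcal P_{N-1}}g\|\,\|\mu_d'\|+o(1),$$
which proves the claim. ∎

### S.5 Proof of Theorem 2

We use the following consequence of the integration theorem for subanalytic functions (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011). If $f(\delta,\xi)$ is bounded and semialgebraic, then for small $\delta>0$ the integral $\int_{|\xi|\le1}f(\delta,\xi)\,d\xi$ is a polynomial in $\log\delta$ whose coefficients are convergent Puiseux series in $\delta$. Functions of this form, with finitely many negative exponents allowed, make up a ring $\mathcal R$. Each nonzero element is asymptotic to a nonzero multiple of $\delta^s|\log\delta|^l$, with $s$ rational and $l$ an integer. In particular, a bounded ratio of two elements converges as $\delta\to0$.

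Put the integers in $D$. It then suffices to treat $K-1<\kappa<K$ for each integer $K\ge2$.

*Reduction to finite dimension.* By (C1), polynomials are dense in $L^2(F)$. So there is a least $r\ge1$ for which $P(\lambda)=E(gS^r)$ is a nonzero polynomial. Then $E(m_\lambda Z^r)=P(\lambda)$, and hence $\|m_\lambda\|\ge c|P(\lambda)|$.

For $M\ge r$, let $\psi_\lambda^M$ be the normalised projection of $g$ on the polynomials in $Z$ of degree at most $M$. Lemma 1 gives
$$\|\psi_{\sqrt\delta\xi}-\psi^M_{\sqrt\delta\xi}\|\le\min\{2,\ C\delta^{(M+1-r)/2}/|P(\xi)|\}.$$
For $0<\alpha<1/r$, the function $|P|^{-\alpha}$ is integrable on the ball. To see this, rotate so that $P$ has degree $r$ in the first coordinate, factor it in that coordinate, and apply Hölder's inequality. Thus, for a sufficiently large fixed $M$,
$$\int\|\psi_{\sqrt\delta\xi}-\psi^M_{\sqrt\delta\xi}\|^2\,\nu(d\xi)\le C\delta^{\alpha(M+1-r)/2}\le C\delta^K=o(1/d).$$
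Conditions (a) and (b) are therefore unchanged if we replace $\psi$ by $\psi^M$. By (C3), they are also unchanged if we replace $\nu$ by Lebesgue measure on the ball.

The resulting quadratic form is $\langle h,\Sigma_\delta h\rangle$. Here $\Sigma_\delta$ is positive semidefinite and has range in $\mathcal P_M$, because $E(\psi_\lambda^M|F)\in\mathcal P_M$. The Gram matrix of $1,Z,\dots,Z^M$ is invertible, and its entries and the moments $E(hZ^i)$ are polynomials in $\lambda$. So for fixed $h,h'\in\mathcal P_M$, the product $\langle h,\psi_\lambda^M\rangle\langle h',\psi_\lambda^M\rangle$ is bounded and semialgebraic in $\lambda$. In an orthonormal basis of $\mathcal P_M$, the entries of $\Sigma_\delta$ therefore belong to $\mathcal R$.

*The spectrum.* Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of this matrix. Their $i$th elementary symmetric function belongs to $\mathcal R$ and is within constant factors of $\rho_1\cdots\rho_i$. Hence each $\rho_i$ either vanishes for all small $\delta$ or equals $\delta^{t_i+o(1)}$ with $t_i$ rational. Add to $D$ those $t_i$ that lie in $(K-1,K)$.

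On any remaining subinterval there is an index $i_0$ such that $\delta^{-\kappa}\rho_i\to\infty$ for $i\le i_0$ and $\delta^{-\kappa}\rho_i\to0$ for $i>i_0$. Let $\Pi_\delta$ project on the first $i_0$ eigenvectors. For a rational $\kappa'$ in this subinterval,
$$(I+\delta^{-\kappa'}\Sigma_\delta)^{-1}-(I-\Pi_\delta)\to0.$$
The entries of the inverse are bounded ratios of elements of $\mathcal R$, so they converge. Thus $\Pi_\delta$ converges to the projection on some subspace $\mathcal W\subset\mathcal P_M$.

If $d\langle h_d,\Sigma_\delta h_d\rangle$ is bounded, then $\Pi_\delta h_d\to0$, which gives (a). The choice $h_d^*=g-\Pi_\delta g$ gives (b). The construction does not involve $\nu$, and Lemma 3 completes the proof. ∎

### S.6 Proof of Theorem 3

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the sample inner product and norm, and regard fitted values as functions of the IVs. Put $J=J_n$, $\zeta=\zeta_n\ge1$ and $r_n^2=\zeta Jd^3/n$.

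Let $\mathcal A$ be the sum of the $d$ spaces $\{f(Z_k):f\in\mathcal S_n\}$. As a basis, take the constant function together with orthonormal bases of the centred parts of these spaces. There are at most $dJ$ basis elements, and by (2) their Gram matrix is at least $I/2$. Each sample Gram entry has variance at most $\zeta/n$. Since $\zeta(dJ)^2/n\to0$, with probability tending to one,
$$\tfrac12\|f\|^2\le\|f\|_n^2\le2\|f\|^2\quad\text{for all }f\in\mathcal A.$$
We work on this event.

*The curves.* Let $p_{k1},\dots,p_{kJ}$ be an orthonormal basis of the $k$th space. The normal equations give
$$\|\hat m_k-m_k\|^2\le4\sum_l\langle p_{kl},X-m_k\rangle_n^2.$$
By (C5), the right side has mean at most $C\zeta J/n$.

For any $t>0$, the probability that $\min_k|x_k|<t/d$ is $O(t)$, and $E_\xi\sum_kx_k^{-2}1\{|x_k|\ge t/d\}\le Cd^2/t$. So (9) implies $\sum_k1/u(\lambda_k)=O_p(d^2/\delta)=O_p(d^3)$. With $\hat\psi_k=\hat m_k/\sqrt{u(\lambda_k)}$, we obtain
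$$\Delta^2:=\sum_k\|\hat\psi_k-\psi_k\|^2=O_p(r_n^2).$$

*The weights.* Write $\mu_d=\sum_kb_k\psi_k$, where $|b|^2\le2\|g\|^2$. Put $\tilde\mu=\sum_kb_k\hat\psi_k$, so that $\|\tilde\mu-\mu_d\|\le|b|\Delta$. Write $f=\hat X-\tilde\mu=\sum_k\theta_k\hat\psi_k$. By (2), $\|f\|\ge(2^{-1/2}-\Delta)|\theta|$. The normal equations for the weights give
$$\|f\|_n^2=\langle f,\mu_d-\tilde\mu\rangle_n+\sum_k\theta_k\langle\hat\psi_k-\psi_k,X-\mu_d\rangle_n+\sum_k\theta_k\langle\psi_k,X-\mu_d\rangle_n.$$
The first two terms are $\|f\|O_p(r_n)$, because $\|X-\mu_d\|_n=O_p(1)$. For the third, note that $\psi_k\perp X-\mu_d$ and $(E\mu_d^4)^{1/4}\le\zeta^{1/4}\sqrt d\,|b|$. Thus
$$E\sum_k\langle\psi_k,X-\mu_d\rangle_n^2\le C\zeta d^2/n\le Cr_n^2.$$
It follows that $\|f\|=O_p(r_n)$, and hence $\|\hat X-\mu_d\|=O_p(r_n)$.

*The second stage.* The supremum of $n\langle f,\epsilon\rangle_n^2$ over $f\in\mathcal A$ with $\|f\|=1$ has mean $\sigma^2\dim\mathcal A\le\sigma^2dJ$. Therefore
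$$\sqrt n\,\langle\hat X-\mu_d,\epsilon\rangle_n=O_p(r_n\sqrt{dJ})=o_p(1).$$
Let $g^*=\Pi_{\mathcal W_\kappa}g$. By Theorem 1 and (C2), $\sqrt n\,\langle\mu_d-g^*,\epsilon\rangle_n=o_p(1)$ and $\|\mu_d-g^*\|_n=o_p(1)$. In particular, $\|\hat X\|_n^2\xrightarrow{P}\mathcal I(\kappa)$.

Since $\langle\hat X,X\rangle_n=\|\hat X\|_n^2$, we conclude that
$$\sqrt n(\hat\beta-\beta)=\frac{n^{-1/2}\sum_{i=1}^ng^*(F_i)\epsilon_i+o_p(1)}{\mathcal I(\kappa)+o_p(1)}.$$
The summands are independent and identically distributed, with mean zero and variance $\sigma^2\mathcal I(\kappa)$. The central limit theorem completes the proof. ∎
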